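# Shrunk Kernel Density Estimators Are Sharp Minimax in Wasserstein Distance in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $\mathbb{R}^K$, or on a Hilbert space, is estimated from $n$ independent observations under squared 2-Wasserstein loss. We assume only that its covariance is dominated by some $\Sigma$ and that its linear projections have kurtosis at most a fixed $\kappa>3$. When $n$ and an effective dimension both diverge, we find the minimax risk with its exact constant. It is the Gaussian distortion-rate function of $\Sigma$ at rate $\ln n$, whether or not consistent estimation is possible. A Gaussian kernel estimator with shrunk centres attains this risk without knowing $\Sigma$. Estimators that preserve the spread of the sample, including ordinary kernel estimators, miss it when $\Sigma$ is isotropic and $\ln n=O(K)$, and when its eigenvalues are $k^{-2}$. For distributions on the unit ball, with $K\to\infty$ and $K=o(\ln n)$, the exact worst case constant of the empirical measure is given by the optimal sphere packing density.

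**Key words:** Kolmogorov Asymptotics, Minimax Risk, Shrinkage, Sphere Packing, Wasserstein Distance.

**2020 Mathematics Subject Classifications:** 62G07, 62C20, 60B10, 52C17.

## 1 Introduction

Suppose $X_1,\dots,X_n$ are independent identically distributed (iid) with unknown law $P$ on $\mathbb{R}^K$. Once $K$ is of order $\ln n$, kernel density estimators cease to be consistent. Sancetta (2012) proposed to study them in this regime nonetheless, as Ledoit and Wolf (2004) did for covariance matrices. He mixed the kernel estimator with a possibly misspecified parametric fit, and showed that an estimated weight does as well as the best weight, up to a remainder.

That result compares an estimator with its own ingredients. It does not say how small the error of *any* estimator can be, or whether shrinkage reaches that limit. We answer both questions. An answer up to constant factors would say little here: at the rate $n^{-2/K}$, a factor 2 in the risk is worth a factor $2^{K/2}$ in the sample size.

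The questions require a change of loss. Under moment conditions alone, a density can hide its mass in narrow spikes, and the worst case integrated square error is infinite. We use the Wasserstein distance $W_2$, which remains informative for inconsistent estimators.

Let the covariance of $P$ be dominated by $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let linear projections have kurtosis at most $\kappa>3$. Theorem 1 shows that the minimax risk under $W_2^2$ is asymptotic to

$$D_n(\Sigma):=\sum_k \lambda_k\wedge\theta,\qquad\text{where }\theta\text{ solves }\ \sum_k\ln_+(\lambda_k/\theta)=2\ln n, \tag{1}$$

provided that $n$ and an effective dimension diverge. This covers isotropic covariances with $K\to\infty$ at any speed, and every fixed covariance of infinite rank. The optimal estimator is a kernel estimator guided by the Gaussian fit to the data, which may be badly misspecified. It shrinks the kernel centres, rather than the density values, by factors of positive part James–Stein form.

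Theorem 2 bounds from below the price of not shrinking in this way. For eigenvalues $k^{-2}$, an ordinary kernel estimator with $n^{1.43}$ observations has larger worst case risk than the shrunk estimator with $n$, for large $n$. Theorem 3 treats the unit ball when $K\to\infty$ and $K=o(\ln n)$. There the empirical measure is asymptotically minimax if and only if Minkowski's lower bound for sphere packings has the correct exponent.

The Wasserstein error of the empirical measure has been studied since Dudley (1969); see Fournier and Guillin (2015), Weed and Bach (2019) and, for explicit constants, Fournier (2023). The closest minimax results are those of Singh and Póczos (2018) on metric spaces and Lei (2020) on function spaces. Canas and Rosasco (2012) relate the problem to quantization. To our knowledge, the existing upper and lower bounds match at best up to constant factors. Biroli and Mézard (2024) analyse unshrunk kernel estimators with $K\asymp\ln n$ under Kullback–Leibler loss. Jones (1991) and West (1993) shrink kernel centres just enough to restore the sample variance. Theorem 2 applies to such corrections too.

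Several ideas come from information theory. Formula (1) is the reverse water-filling formula of Kolmogorov (1956), and it plays the part that the constant of Pinsker (1980) plays in Gaussian regression. It is classical that Gaussian sources are the hardest to compress at a given variance (e.g. Lapidoth, 1997). Lemma 1 is the soft covering lemma (Han and Verdú, 1993; Cuff, 2013). The function $\varphi$ in Theorem 2 also arises in compression that must preserve the source distribution (Zhang et al., 2021).

The notation is as follows. We allow $K=\infty$, in which case $\mathbb{R}^K$ means $\ell^2$. The Euclidean norm is $|\cdot|$, $\|\cdot\|_p$ is the $L_p$ norm of a random variable or vector, and $\mathbb{P}_n$ is the empirical measure. For measures of equal mass, $W_2^2$ is the infimum of $\int|x-y|^2d\pi$ over their couplings $\pi$. The total mass of $|\sigma|$ is $\|\sigma\|_{TV}$. For a Markov kernel $\psi$, put $P\psi:=\int\psi(\cdot|x)\,dP(x)$. We write $\wedge$ for the minimum, $\sim$ when a ratio tends to one, and $\lesssim$ for inequality up to a constant depending at most on $\kappa$.

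## 2 Shrinking the Kernel Estimator

Let $\mathcal{M}_n$ be the set of symmetric operators $M$ such that $0\prec M\preceq I$, $I-M$ has finite rank, and $\det M\ge n^{-2}$. For $M\in\mathcal{M}_n$ and a centre $b$, put $A:=I-M$ and

$$\psi_{M,b}(\cdot|x):=N\big(b+A(x-b),\ h^2(x)A\big),\qquad h^2(x):=\frac{\langle x-b,MA(x-b)\rangle}{\operatorname{tr}A}.$$

If $A=0$, this is the point mass at $b$. Thus $\mathbb{P}_n\psi_{M,b}$ is a Gaussian kernel estimator with variable bandwidth, and $M$ is a matrix of shrinkage weights.

If $Y$ has law $\psi_{M,b}(\cdot|x)$, then $\mathbb{E}|Y-x|^2=\langle x-b,M(x-b)\rangle$, because $M^2+MA=M$. Hence the bias satisfies

$$W_2^2(P\psi_{M,b},P)\le\mathbb{E}\langle X-b,M(X-b)\rangle. \tag{2}$$

If $P$ has mean $b$ and covariance $\Sigma$, the right hand side is $\operatorname{tr}(M\Sigma)$. The ideal weights minimise it.

**Proposition 1** *Let $0<\operatorname{tr}\Sigma<\infty$ and $n\ge2$. Then $\min_{M\in\mathcal{M}_n}\operatorname{tr}(M\Sigma)=D_n(\Sigma)$. A minimiser has the eigenvectors of $\Sigma$ and the eigenvalues $1\wedge(\theta/\lambda_k)$.*

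**Proof.** Let $m_k$ be the diagonal entries of $M$ in an eigenbasis of $\Sigma$. Jensen's inequality gives $-\sum_k\ln m_k\le-\ln\det M\le2\ln n$. Hence

$$\operatorname{tr}(M\Sigma)\ge\sum_k(\lambda_km_k-\theta\ln m_k)-2\theta\ln n.$$

Each summand is minimised over $(0,1]$ at $1\wedge(\theta/\lambda_k)$, and this choice gives equality. ■

The determinant constraint is what makes the estimation error negligible.

**Proposition 2** *There are absolute constants $d_0$ and $C$ with the following property. Suppose $M\in\mathcal{M}_n$, $d_0\le d\le\ln n$, $L>0$ and*

$$\|\langle X-b,M(X-b)\rangle\|_2\le L,\qquad \|X-b\|_4^2\le Ln^{2/d}.$$

*Then $\mathbb{E}W_2^2(\mathbb{P}_n\psi_{M,b},P\psi_{M,b})\le Cd^{-1/3}L$.*

To obtain a feasible estimator, let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of the first $n_1:=\lfloor n/2\rfloor$ observations, and put $n_2:=n-n_1$. Let $\hat M$ be the minimiser in Proposition 1 for $\hat\Sigma$ and $n_2$, with $\hat M=I$ if $\hat\Sigma=0$. Define

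$$\tilde P_n:=\frac1{n_2}\sum_{i>n_1}\psi_{\hat M,\hat\mu}(\cdot|X_i). \tag{3}$$

Each centre has its $k$th principal component multiplied by $(1-\hat\theta/\hat\lambda_k)_+$. There is no tuning parameter.

Define the effective dimension $K_*$ by

$$D_n(\Sigma)=n^{-2/K_*}\operatorname{tr}\Sigma. \tag{4}$$

We use two conditions, in which $\kappa>3$ is fixed, while $K$ and $\Sigma$ may depend on $n$.

**Condition 1** *$P$ has mean $\mu$ and covariance $\Sigma_P\preceq\Sigma$, where $0<\operatorname{tr}\Sigma<\infty$, and for every $v$,*

$$\mathbb{E}\langle v,X-\mu\rangle^4\le\kappa\big(\mathbb{E}\langle v,X-\mu\rangle^2\big)^2.$$

*The set of such $P$ is denoted by $\mathcal{P}(\Sigma)$.*

**Condition 2** *$n\to\infty$ and $K_*\to\infty$.*

**Remark 1** Some tail condition is needed. A law that equals zero with probability $1-\epsilon$ can have mean zero and covariance $\Sigma$. As $\epsilon\to0$, it cannot be distinguished from a point mass. So the covariance bound alone leaves a minimax risk of at least $\operatorname{tr}\Sigma/4$.

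**Remark 2** If $\Sigma=\sigma^2I$, then $K_*=K$. In general, Jensen's inequality gives $K_*\ge\operatorname{tr}\Sigma/\lambda_1$. The arithmetic-geometric mean inequality gives $D_n(\Sigma)\ge k\lambda_kn^{-2/k}$ for every $k$. Hence Condition 2 also holds for every fixed $\Sigma$ of infinite rank.

**Theorem 1** *There is a constant $C$, depending only on $\kappa$, such that whenever $K_*\wedge\ln n\ge C$,*

$$\sup_{P\in\mathcal{P}(\Sigma)}\mathbb{E}W_2^2(\tilde P_n,P)\le\big(1+C(K_*\wedge\ln n)^{-1/6}\big)D_n(\Sigma).$$

*Under Condition 2, with the infimum over all estimators,*

$$\inf_{\check P_n}\sup_{P\in\mathcal{P}(\Sigma)}\mathbb{E}W_2^2(\check P_n,P)\sim D_n(\Sigma).$$

Since (3) does not use $\Sigma$, it is asymptotically minimax over all these classes at once.

Call an estimator *spread preserving* if $\int\langle v,y\rangle^2d\check P_n(y)\ge\mathbb{P}_n\langle v,X\rangle^2$ for all $v$. Put $\varphi(m):=2(1-\sqrt{1-m})$, so that $\varphi(m)\ge m$, and

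$$D_n^+(\Sigma):=\inf\Big\{\sum_k\lambda_k\varphi(m_k):\ m_k\in(0,1],\ \prod_km_k\ge n^{-2}\Big\}.$$

**Theorem 2** *Under Condition 2, every spread preserving estimator satisfies*

$$\sup_{P\in\mathcal{P}(\Sigma)}\mathbb{E}W_2^2(\check P_n,P)\ge(1-o(1))D_n^+(\Sigma).$$

**Remark 3** The estimator (3) is degenerate in directions that are shrunk completely. For finite $K$, an arbitrarily small Gaussian convolution gives it a density. Likewise, if $K<\infty$ and $\Sigma\succ0$, Theorem 1 remains true when $P$ must have a smooth bounded density. To see this, replace $X$ in the proof of the lower bound by $(1-\epsilon^2)^{1/2}X+\epsilon\Sigma^{1/2}Z$, with $Z$ standard normal, and let $\epsilon\to0$.

## 3 Discussion and Examples

Theorem 2 covers the empirical measure and every kernel estimator with nonnegative kernels centred at the observations, however the bandwidths are chosen. It also covers the Gaussian method of moments fit, and mixtures of these estimators with data dependent weights, such as the one simulated in Sancetta (2012).

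**Example 1** Let $\Sigma=I$ and $n,K\to\infty$, with $n^{-2/K}\to m\in(0,1]$. The minimax risk per coordinate tends to $m$, so no estimator is uniformly consistent. By convexity of $r\mapsto\varphi(e^{-r})$, the bound of Theorem 2 per coordinate tends to $\varphi(m)>m$. The ratio tends to 2 as $m\to1$. For $K=2\ln n-4$, the example of inconsistency in Sancetta (2012), the two values are about $0.368$ and $0.410$.

Shrinkage can also matter to first order when estimation is consistent.

**Example 2** Let $K=\infty$ and $\lambda_k=k^{-2}$, the decay of Brownian motion. Then $\theta\sim(\ln n)^{-2}$ and $D_n\sim2/\ln n$.

To bound $D_n^+$, put $\Phi(x):=\min_{0<m\le1}[\varphi(m)x^{-2}-\ln m]$. For every $s>0$,

$$D_n^+\ge s^{-2}\sum_k\Phi(k/s)-2s^{-2}\ln n.$$

The minimiser is $m=1-u^2$, where $x^2=(1-u^2)/u$. Integrating by parts twice gives $\int_0^\infty\Phi=4c$, with

$$c:=\int_0^1\sqrt{u/(1-u^2)}\,du=1.198\ldots$$

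Since $\Phi$ is decreasing, its Riemann sums converge. Taking $s=c^{-1}\ln n$ yields $D_n^+\ge(2c^2-o(1))/\ln n$. As $c^2>1.43$, a spread preserving estimator with $n^{1.43}$ observations eventually has larger worst case risk than (3) with $n$.

### 3.1 The Empirical Measure and Sphere Packing

In the isotropic case with $K=o(\ln n)$, the bounds of Theorems 1 and 2 merge. One may then ask whether the raw sample is already optimal. This turns out to be a question in discrete geometry.

Let $\mathcal{B}$ be the set of all laws on the unit ball of $\mathbb{R}^K$. Let $\Delta_K$ be the largest density of a packing of $\mathbb{R}^K$ by equal balls.

**Theorem 3** *Let $n\to\infty$ and $K\to\infty$, with $K$ finite. Then*

$$\inf_{\check P_n}\sup_{P\in\mathcal{B}}\mathbb{E}W_2^2(\check P_n,P)\sim n^{-2/K},$$

*and $\mathbb{P}_n\psi_{M,0}$ with $M=n^{-2/K}I$ attains this value. If also $K=o(\ln n)$, then*

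$$\sup_{P\in\mathcal{B}}\mathbb{E}W_2^2(\mathbb{P}_n,P)\sim4\Delta_K^{2/K}\,n^{-2/K}.$$

Minkowski's bound is $\Delta_K\ge2^{-K}$, and Kabatiansky and Levenshtein (1978) proved $\Delta_K\le2^{-(0.599+o(1))K}$. So the constant $4\Delta_K^{2/K}$ eventually lies in $[1,1.75]$. In this regime, the empirical measure is asymptotically minimax exactly when $\Delta_K=2^{-K+o(K)}$. To our knowledge, whether this holds is open. The shrunk estimator is minimax in either case.

## 4 Further Remarks

The results make precise the analogy with covariance shrinkage drawn in Sancetta (2012). If $\Sigma_P=\Sigma$ and $M$ is ideal, then $\mathbb{E}h^2(X)=\theta$, and the covariance of $P\psi_{M,\mu}$ has eigenvalues $(\lambda_k-\theta)_+$. The optimal estimator of the whole distribution therefore soft thresholds the spectrum, even when the covariance is known.

The optimality is in the worst case. Other estimators can do better when $P$ is very smooth or lies near a low dimensional manifold. No exact constant is claimed for fixed finite $K$. The exponent $1/6$ in Theorem 1 has not been optimised, and performance at moderate sample sizes is not assessed here.

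## 5 Proofs

We repeatedly use Hölder's inequality in the following forms, valid for $0\le\beta\le1$:

$$\langle x,M^{1-\beta}x\rangle\le\langle x,Mx\rangle^{1-\beta}|x|^{2\beta},\qquad \operatorname{tr}(M^{1-\beta}\Sigma)\le\operatorname{tr}(M\Sigma)^{1-\beta}(\operatorname{tr}\Sigma)^\beta. \tag{5}$$

### 5.1 Proof of Proposition 2

**Lemma 1** *Suppose $\psi(\cdot|x)$ has density $\Lambda(x,\cdot)$ with respect to a probability measure $Q$. Given $X$, let $Y$ have law $\psi(\cdot|X)$. For every $\tau>0$,*

$$\mathbb{E}\|(\mathbb{P}_n-P)\psi\|_{TV}\le2\Pr(\Lambda(X,Y)>\tau)+\sqrt{\tau/n}.$$

**Proof.** The part $\Lambda1\{\Lambda>\tau\}$ of the kernel has expected mass $\Pr(\Lambda(X,Y)>\tau)$ under both $\mathbb{P}_n$ and $P$. By the Cauchy–Schwarz inequality, the remaining part contributes at most

$$\Big(n^{-1}\int\mathbb{E}\big[\Lambda(X,y)^21\{\Lambda(X,y)\le\tau\}\big]\,dQ(y)\Big)^{1/2}\le\sqrt{\tau/n}.\qquad■$$

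For the rest of this subsection, assume the hypotheses of Proposition 2. Translating and rescaling, take $b=0$ and $L=1$. We may assume $M\ne I$. All constants in this subsection are absolute.

We introduce coarser versions of the kernel. For $t>0$, put

$$\eta:=t\wedge1,\qquad\beta:=1\wedge(td/\ln n),\qquad M_t:=M^{1-\beta},\qquad A_t:=I-M_t.$$

By (5) and Hölder's inequality,

$$\|\langle X,M_tX\rangle\|_2\le n^{2\beta/d}\le e^{2t}. \tag{6}$$

Let $\ell_t(x):=1+\lfloor\langle x,M_tA_tx\rangle/\eta\rfloor$ and $s_t(x):=(1+\eta)\eta\,\ell_t(x)$. Define

$$\psi_t(\cdot|x):=N\big(A_tx,\ s_t(x)A_t/\operatorname{tr}A_t\big),$$

or the point mass at zero if $A_t=0$.

**Lemma 2** *Let $\mathbb{P}'_n$ be the empirical measure of $n$ iid draws from any law $P'$. Then*

$$\mathbb{E}\|(\mathbb{P}_n'-P')\psi_t\|_{TV}\le6e^{-\eta td/16}\int\ell_t\,dP'.$$

**Proof.** Assume $A_t\ne0$, since otherwise the left hand side vanishes. Then $\beta<1$, so

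$$-\tfrac12\ln\det M_t\le(1-\beta)\ln n=\ln n-td.$$

Work in an eigenbasis of the range of $A_t$, with eigenvalues $a_k=1-m_k$. Put $a:=\sum_ka_k$ and $h^2:=s_t(x)/a$. The law $Q_\ell:=N(0,h^2A_tM_t^{-1})$ depends on $x$ only through the integer $\ell=\ell_t(x)$.

Write $Y_k=a_kx_k+h\sqrt{a_k}Z_k$, with $Z_k$ iid standard normal. Then

$$\ln\frac{d\psi_t(\cdot|x)}{dQ_\ell}(Y)=\frac12\sum_k\Big[-\ln m_k-Z_k^2+m_k\big(Z_k+\sqrt{a_k}\,x_k/h\big)^2\Big].$$

By construction, $\sum_km_ka_kx_k^2/h^2\le a/(1+\eta)\le a(1-\eta/2)$. So the last display is at most $\ln n-td-\eta a/4+\zeta$, where

$$\zeta:=\frac12\sum_ka_k(1-Z_k^2)+\sum_kc_kZ_k,\qquad c_k:=m_k\sqrt{a_k}\,x_k/h,\qquad\sum_kc_k^2\le a.$$

For $u>0$,

$$\mathbb{E}e^{u\zeta}=\prod_k\frac{e^{ua_k/2}}{\sqrt{1+ua_k}}\exp\Big\{\frac{u^2c_k^2}{2(1+ua_k)}\Big\}\le e^{u^2a}.$$

Taking $u=\eta/4$ gives $\Pr(\zeta>td/4+\eta a/4)\le e^{-\eta td/16}$.

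Apply Lemma 1 with $Q:=\sum_{\ell\ge1}Q_\ell/(\ell(\ell+1))$ and $\tau:=2ne^{-td/2}$. We have $\Lambda\le2\ell^2n\exp\{-td-\eta a/4+\zeta\}$. Thus $\Lambda>\tau$ requires either $\ell>e^{td/8}$ or $\zeta>td/4+\eta a/4$. Markov's inequality for $\ell$ completes the proof. ■

The next lemma turns total variation into transport cost at the scale $L=1$, which may be far smaller than the spread of $P$. It follows the usual multiscale argument (e.g. Weed and Bach, 2019), with kernels in place of partitions.

**Lemma 3** *Let $\chi$ be a Markov kernel and, given $X$, let $Y_0$ have law $\chi(\cdot|X)$. If $\|Y_0-X\|_4\lesssim1$ and $d_0$ is large enough, then*

$$\|W_2(\mathbb{P}_n\chi,P\chi)\|_2\lesssim\big(\mathbb{E}\|(\mathbb{P}_n-P)\chi\|_{TV}\big)^{1/4}+e^{-d/64}.$$

**Proof.** Continue the Markov chain by drawing $Y_j$ from $\psi_j(\cdot|Y_{j-1})$, for $j=1,2,\dots$. The definition of $\psi_j$ and (6) give

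$$\|Y_j-Y_{j-1}\|_4\lesssim1+\|M_j^{1/2}Y_{j-1}\|_4\le1+e^j+\|Y_{j-1}-X\|_4.$$

By induction, both $\|Y_j-Y_{j-1}\|_4$ and $\mathbb{E}\ell_j(Y_{j-1})$ are at most $C^j$.

Put $\sigma_0:=(\mathbb{P}_n-P)\chi$ and $\sigma_j:=\sigma_{j-1}\psi_j$. The measure $\mathbb{P}_n\chi\psi_1\cdots\psi_{j-1}$ is the conditional mean, given the sample, of the empirical measure of $n$ iid copies of $Y_{j-1}$. Hence Jensen's inequality and Lemma 2 give

$$\mathbb{E}\|\sigma_j\|_{TV}\le6C^je^{-jd/16},\qquad j\ge1.$$

Also, $\sigma_j=0$ for large $j$, since then $A_j=0$.

Let $w_j:=W_2(\sigma_j^+,\sigma_j^-)$. Mass common to two measures need not be moved, so

$$W_2(\mathbb{P}_n\chi,P\chi)\le w_0,\qquad W_2(\sigma_j^+\psi_{j+1},\sigma_j^-\psi_{j+1})\le w_{j+1}.$$

With $q_j(y):=\mathbb{E}[|Y_{j+1}-y|^2\mid Y_j=y]$, the triangle inequality yields

$$w_j\le w_{j+1}+\Big(2\int q_j\,d|\sigma_j|\Big)^{1/2}.$$

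The mean of the measure $|\sigma_j|$ is at most twice the law of $Y_j$. By the Cauchy–Schwarz inequality,

$$\mathbb{E}\int q_j\,d|\sigma_j|\le\sqrt2\,\|Y_{j+1}-Y_j\|_4^2\,\big(\mathbb{E}\|\sigma_j\|_{TV}\big)^{1/2}.$$

Therefore $\|w_0\|_2\lesssim\sum_{j\ge0}C^j(\mathbb{E}\|\sigma_j\|_{TV})^{1/4}$. Summing the geometric series proves the claim. ■

**Proof of Proposition 2.** Take $t=\epsilon:=d^{-1/3}$. By (6), $\mathbb{E}\ell_\epsilon(X)\lesssim1/\epsilon$, and $\chi=\psi_\epsilon$ satisfies the hypothesis of Lemma 3. Since $\epsilon^2d=d^{1/3}$, Lemmas 2 and 3 give

$$\mathbb{E}W_2^2(\mathbb{P}_n\psi_\epsilon,P\psi_\epsilon)\lesssim\epsilon.$$

It remains to compare $\psi_\epsilon$ with $\psi_{M,0}$. Here $\beta\le\epsilon$, because $d\le\ln n$. Put $g(x):=\langle x,(M_\epsilon-M)x\rangle\ge0$ and $u:=\mathbb{E}\langle X,MX\rangle\le1$. By (5),

$$\mathbb{E}g(X)\le e^{2\epsilon}u^{1-\beta}-u\le e^{2\epsilon}(u+\epsilon)-u\lesssim\epsilon.$$

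The squared distance between the means of the two kernels is at most $g(x)$. Their total variances are $s(x):=\langle x,MAx\rangle$ and $s_\epsilon(x)$. Since $m(1-m)$ is 1-Lipschitz on $[0,1]$,

$$|s_\epsilon-s|\le2g+2\epsilon+\epsilon s.$$

Moreover, $(1-\epsilon)A\preceq A_\epsilon\preceq A$, so the eigenvalues of $A/\operatorname{tr}A$ and $A_\epsilon/\operatorname{tr}A_\epsilon$ differ by at most $2\epsilon$ in total.

Generate both kernels from the same normal vector, and use $(\sqrt v-\sqrt{v'})^2\le|v-v'|$ in each coordinate. The mean squared distance between the outputs is at most $3g+2\epsilon+3\epsilon s$. Its expectation is $\lesssim\epsilon$ under both $P$ and $\mathbb{P}_n$. The triangle inequality finishes the proof. ■

### 5.2 The Upper Bound in Theorem 1

Write $D:=D_n(\Sigma)$ and $T:=\operatorname{tr}\Sigma=Dn^{2/K_*}$. Raise the minimiser of Proposition 1 to the power $\ln n_2/\ln n$. By (5), this gives $M^*\in\mathcal{M}_{n_2}$ with $\operatorname{tr}(M^*\Sigma)\le4^{1/K_*}D$.

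Every $M\in\mathcal{M}_{n_2}$ satisfies $\|I-M\|_{HS}^2\le-\ln\det M\le2\ln n$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\operatorname{tr}(\hat M\hat\Sigma)\le\operatorname{tr}(M^*\hat\Sigma)$,

$$\operatorname{tr}(\hat M\Sigma_P)\le4^{1/K_*}D+2\sqrt{2\ln n}\,\|\hat\Sigma-\Sigma_P\|_{HS}.$$

Condition 1 and Minkowski's inequality in an eigenbasis give, for $M\in\mathcal{M}_{n_2}$ and in particular for $M=I$,

$$\|\langle X-\mu,M(X-\mu)\rangle\|_2\le\sqrt\kappa\operatorname{tr}(M\Sigma_P). \tag{7}$$

Hence $\mathbb{E}\|\hat\Sigma-\Sigma_P\|_{HS}\lesssim T/\sqrt n$, while $\mathbb{E}|\hat\mu-\mu|^2\le T/n_1$. Put $R:=\operatorname{tr}(\hat M\Sigma_P)+|\hat\mu-\mu|^2$. Then

$$\mathbb{E}R\le D\big(4^{1/K_*}+Cn^{2/K_*-1/2}\sqrt{\ln n}\big). \tag{8}$$

Now condition on the first $n_1$ observations. By (2), the squared bias is at most $R$. By (7) and $n\le n_2^2$, Proposition 2 applies to the other $n_2$ observations with

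$$L:=2\sqrt\kappa(R+D),\qquad d:=(K_*/2)\wedge\ln n_2.$$

Consequently,

$$\|W_2(\tilde P_n,P)\|_2\le(\mathbb{E}R)^{1/2}+Cd^{-1/6}(\mathbb{E}R+D)^{1/2}.$$

Squaring and using (8) gives the stated bound. ■

### 5.3 The Lower Bounds in Theorems 1 and 2

We use a prior under which $P$ is built from many more random points than the sample can reveal. Work in an eigenbasis of $\Sigma$, ignoring zero eigenvalues. All $o(\cdot)$ terms are uniform over estimators.

**The prior.** Put $\omega:=\lceil K_*\wedge n\rceil$, $N:=\omega n$ and $k_0:=\lfloor n^{1/8}\rfloor$. Let $\xi^{(1)},\dots,\xi^{(N)}$ be iid sequences with independent coordinates. The law $\gamma_k$ of coordinate $k$ is standard normal for $k\le k_0$ and uniform on $\{-1,1\}$ for $k>k_0$.

Additional signs will enforce Condition 1 when $K$ is very large. Split the coordinates into the head block $\{k\le k_0\}$ and the tail blocks $B_i:=\{k>k_0\}\cap(2^i,2^{i+1}]$. On the head, put $S_k=1$. On $B_i$, let the $S_k$ be 4-wise independent uniform signs taking at most $16^i$ joint values. These are obtained from one bit of each value of a random polynomial of degree at most three over the field with $2^i$ elements. Use independent polynomials for different blocks.

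Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $S$. Given $\xi$, define $P_\xi$ as the law of $X$, where

$$X_k:=\rho\sqrt{\lambda_k}\,U_k,\qquad U_k:=S_k\xi_k^{(J)},\qquad\rho^2:=(1+n^{-1/8})^{-1}.$$

In this subsection, the subscript $k$ always denotes a coordinate. We call $(J,S)$ the label of $X$.

Let $G$ be the event that the first four empirical moment tensors of the heads of the $\xi^{(j)}$ are within $n^{-1/8}$ of their expectations, in Euclidean norm. Each squared deviation has mean $\lesssim k_0^4/N$, so $\Pr(G^c)\lesssim n^{-1/4}$.

On $G$, every unit projection of the head of $U$ has its first four moments within $n^{-1/8}$ of the normal ones. Given $J$, the tail of $U$ has the same moments up to order four as independent signs. Hence the second moment operator of $P_\xi$ is dominated by $\Sigma$, and its projections have kurtosis at most $3+o(1)$. So $P_\xi\in\mathcal{P}(\Sigma)$ on $G$, for large $n$.

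**The experiment.** Draw $\xi$, then $n$ labelled observations from $P_\xi$, and compute $\check P_n$. Given all this, draw $(X,Y)$ from an optimal coupling of $P_\xi$ and $\check P_n$, together with a label $(J,S)$ for $X$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Writing $\mathbb{E}_G$ for expectation conditional on $G$,

$$\sup_{P\in\mathcal{P}(\Sigma)}\mathbb{E}W_2^2(\check P_n,P)\ge\mathbb{E}_G|X-Y|^2. \tag{9}$$

Define

$$e_k:=\lambda_k^{-1}\inf_f\mathbb{E}_G\big(X_k-f(Y)\big)^2\in[0,1].$$

**Lemma 4** *There are $m_k\in(0,1]$ with $\prod_km_k\ge n^{-2}$ such that $F:=\sum_k\lambda_km_k$ satisfies $F\ge D_n(\Sigma)$ and $\sum_k\lambda_k(m_k-e_k)_+=o(F)$.*

**Proof.** Call an index $j$ unseen if no observation carries it. Let $\mathcal{D}$ be generated by the labels of the observations, the sequences $\xi^{(j)}$ they point to, and any randomisation in the estimator. Given $\mathcal{D}$ and $\xi$, the law of $Y$ is $\check P_n$, which is $\mathcal{D}$-measurable. So, given $\mathcal{D}$, each unseen $\xi^{(j)}$ has its original law and is independent of $Y$.

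Let $B$ be a block on which $S$ takes $s_B$ values. Put $\gamma_B:=\bigotimes_{k\in B}\gamma_k$, and let $\nu$ be the law of $Y$. A union bound over indices and sign patterns gives, for every measurable set $E$,

$$\Pr\big(J\text{ unseen},\ (U_B,Y)\in E\big)\le Ns_B\,(\gamma_B\otimes\nu)(E). \tag{10}$$

The event $H:=G\cap\{J\text{ unseen}\}$ has probability $1-\delta$, where $\delta\le\Pr(G^c)+1/\omega\to0$. Conditionally on $H$, the density of $(U_B,Y)$ with respect to $\gamma_B\otimes\nu$ is therefore at most $2Ns_B$.

Still conditionally on $H$, let $r_k$ be the mean Kullback–Leibler divergence from $\gamma_k$ of the law of $U_k$ given $Y$. The chain rule, and superadditivity of the divergence from a product measure, give

$$\sum_{k\le k_0}r_k\le\ln(2N),\qquad\sum_{k\in B_i}r_k\le\ln(2N16^i). \tag{11}$$

Put $u_k:=\inf_f\mathbb{E}_H(U_k-f(Y))^2$, so that $e_k\ge\rho^2(1-\delta)u_k$. In the head, the maximum entropy property of the normal law gives

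$$2r_k\ge-\ln u_k+\mathbb{E}_HU_k^2-1.$$

Unconditionally, $U_k$ is standard normal, so $\mathbb{E}_HU_k^2\ge1-\sqrt{3\delta}$. In the tail, Pinsker's inequality gives $u_k\ge1-2r_k$. Thus, uniformly in $k$,

$$e_k\ge(1-o(1))e^{-2r_k}\quad(k\le k_0),\qquad e_k\ge1-o(1)-2r_k\quad(k>k_0). \tag{12}$$

We next show that the tail terms are negligible. If $k>\ln n$, then (1) forces $\lambda_k\le e^2\theta$. Hence $\lambda_k\le e^2(\lambda_k\wedge\theta)\le e^2D_n(\Sigma)/k$. By (11) and $N\le n^2$,

$$\sum_{k>k_0}\lambda_kr_k\lesssim D_n(\Sigma)\sum_{i:\,2^{i+1}>k_0}2^{-i}(\ln n+i)=o(D_n(\Sigma)). \tag{13}$$

Finally, put $m_k^0:=e^{-2r_k}$ in the head and $m_k^0:=1$ in the tail. Let $m_k:=(m_k^0)^{1-\beta}$, where $1-\beta:=\ln n/\ln(2N)$. By (11), $\prod_km_k\ge n^{-2}$, so $F\ge D_n(\Sigma)$. By (5) and (4),

$$\sum_k\lambda_km_k^0\ge F\,(F/\operatorname{tr}\Sigma)^{\beta/(1-\beta)}\ge F\,(2\omega)^{-2/K_*}=(1-o(1))F.$$

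Since $m_k^0\le m_k$, combining this with (12) and (13) proves the lemma. ■

**Proof of the lower bound in Theorem 1.** By Lemma 4, the right hand side of (9) is at least

$$\sum_k\lambda_ke_k\ge(1-o(1))F\ge(1-o(1))D_n(\Sigma).\qquad■$$

**Proof of Theorem 2.** Put $v_k:=\mathbb{E}_GX_k^2\le\lambda_k$. A spread preserving estimator has $\mathbb{E}_GY_k^2\ge v_k$. The conditional mean $\mathbb{E}_G[X_k|Y]$ has second moment $v_k-\lambda_ke_k$. By orthogonality and the triangle inequality,

$$\mathbb{E}_G(X_k-Y_k)^2\ge\lambda_ke_k+\big(\sqrt{v_k}-\sqrt{v_k-\lambda_ke_k}\big)^2\ge\lambda_k\varphi(e_k).$$

The last step holds because the middle expression decreases in $v_k$.

For $m,e\in[0,1]$, considering $m\le1/2$ and $m>1/2$ separately shows that $\varphi(m)-\varphi(e)\le3\sqrt{m(m-e)_+}$. The Cauchy–Schwarz inequality and Lemma 4 then give

$$\sum_k\lambda_k\varphi(e_k)\ge\sum_k\lambda_k\varphi(m_k)-o(F).$$

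The sum on the right is at least both $F$ and $D_n^+(\Sigma)$. The result follows from (9). ■

### 5.4 Proof of Theorem 3

**The minimax risk.** The upper bound follows from (2) and Proposition 2, with $L=n^{-2/K}$ and $d=K\wedge\ln n$.

For the lower bound, repeat the experiment of Section 5.3, with $P_\xi$ uniform on $N=Kn$ iid uniform points of the ball. A ball of radius $r$ has uniform probability at most $r^K$. So the argument for (10) gives

$$\Pr(|X-Y|\le r)\le1/K+Nr^K.$$

With $r=(K^2n)^{-1/K}$, the risk is at least $(1-2/K)r^2\sim n^{-2/K}$.

Two more lemmas are needed for the empirical measure. Let $\Pi(r)$ be the largest number of points in the unit ball with mutual distances at least $r$.

**Lemma 5** $\ \Delta_K(2/r)^K\le\Pi(r)\le e\,\Delta_K\big(2(1+r)/r\big)^K$.

**Proof.** Periodic packings approach the density $\Delta_K$. Translate such a packing, with balls of radius $r/2$, uniformly at random. The mean number of centres in the unit ball is its density times $(2/r)^K$. This proves the first inequality.

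For the second, let $\mathcal{C}$ attain $\Pi(r)$. Take a Poisson process whose intensity is the reciprocal of the volume of a ball of radius $1+r$. For each Poisson point $z$ and each $c\in\mathcal{C}$, keep $z+c$ if no other Poisson point lies within $1+r$ of it. This has probability $e^{-1}$. The kept points are $r$-separated, so they are the centres of a stationary packing with mean density $e^{-1}\Pi(r)\big(r/(2(1+r))\big)^K$. This cannot exceed $\Delta_K$. ■

The next lemma combines the matrix scaling of Sinkhorn (1964) with the Caro–Wei bound for independent sets (see Alon and Spencer, 2016).

**Lemma 6** *Let $P\in\mathcal{B}$ have finite support. There is a Markov kernel $\chi$ that moves points by less than $r$, satisfies $P\chi=P$, and has*

$$\mathbb{E}\|\mathbb{P}_n\chi-P\|_{TV}\le3\big(\Pi(r)/n\big)^{1/3}.$$

**Proof.** Let $p_x>0$ be the masses of $P$, and write $x\leftrightarrow y$ if $|x-y|<r$. The function

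$$z\mapsto\frac12\sum_{x\leftrightarrow y}e^{z_x+z_y}p_xp_y-\sum_xz_xp_x,$$

with the first sum over ordered pairs, is coercive because of the terms $x=y$. At a minimiser, $a_x:=e^{z_x}$ satisfies $a_x\sum_{y\leftrightarrow x}a_yp_y=1$. Hence $\chi(y|x):=a_xa_yp_y1\{x\leftrightarrow y\}$ is a Markov kernel, reversible for $P$.

Give the points independent exponential clocks with rates $a_xp_x$. Keep $x$ if its clock rings first among all $y\leftrightarrow x$. This has probability $a_x^2p_x$, and the kept points are $r$-separated. Therefore $\sum_xa_x^2p_x\le\Pi(r)$.

In Lemma 1, take $Q=P$. Then $\mathbb{E}\Lambda(X,Y)=\mathbb{E}a_Xa_Y\le\mathbb{E}a_X^2\le\Pi(r)$. Use Markov's inequality with $\tau=\Pi(r)^{2/3}n^{1/3}$. ■

**The empirical measure.** Put $r_n:=2(\Delta_K/n)^{1/K}$. Then $n^{-1/K}\le r_n\le2n^{-1/K}$, and $r_n\to0$ because $K=o(\ln n)$.

For the lower bound, take $r=K^{-1/K}r_n$. Lemma 5 provides at least $Kn$ points that are $r$-separated. If $P$ is uniform on them, mass at least $1-1/K$ lies at distance at least $r$ from the sample. So $W_2^2(\mathbb{P}_n,P)\ge(1-1/K)r^2\sim r_n^2$.

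For the upper bound, rounding to an arbitrarily fine net reduces the problem to finitely supported $P$. Fix $\epsilon\in(0,1)$ and take $r=(1+\epsilon)r_n$. By Lemma 5,

$$\Pi(r)/n\le e\big((1+r)/(1+\epsilon)\big)^K\to0.$$

The kernel of Lemma 6 satisfies $W_2(\mathbb{P}_n,\mathbb{P}_n\chi)\le r$.

Rescale by $n^{1/K}$. The hypotheses of Proposition 2 then hold with $M=n^{-2/K}I$, $L=1$ and $d=K$, and $\chi$ moves points by at most 4. Lemmas 3 and 6 therefore give, on the original scale,

$$\|W_2(\mathbb{P}_n\chi,P)\|_2=o(n^{-1/K}),$$

uniformly in $P$. Hence $\|W_2(\mathbb{P}_n,P)\|_2\le(1+\epsilon+o(1))r_n$. Since $\epsilon$ is arbitrary, the theorem follows. ■
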